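# A logarithmic approximation for node-connectivity augmentation with requirements up to $n^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Node-Connectivity Augmentation (Node-CA) we are given an undirected graph on $n$ nodes and pairwise requirements $r(u,v)\le k$. We must add as few edges as possible so that every pair $u,v$ is joined by $r(u,v)$ internally disjoint paths. Any edge may be added, and parallel edges are allowed. The best published ratio is $O(k\ln^2 k)$, and the problem is as hard as Label-Cover on instances with $k=\Theta(n)$. We show that hardness of this kind requires $k=n^{1-o(1)}$. For every fixed $\varepsilon>0$ we give a randomized $O(\ln k)$-approximation algorithm for instances with $k\le n^{1-\varepsilon}$. A ratio $\frac15\ln k$ is already NP-hard for every large fixed $k$. We also locate the transition between the two regimes. For fixed $0<\gamma<1$ and $k\le n/2^{\log^\gamma n}$, our ratio is $2^{\log^{1-\gamma+o(1)}n}$, and the exponent $1-\gamma$ cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}(n)})$. The algorithm rests on a structural theorem: for fixed $\varepsilon$ and any distribution on node pairs of connectivity at most $n^{1-\varepsilon}$, some two nodes have a constant probability of lying in no common minimum cut of the pair.

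**Key words:** connectivity augmentation, node-connectivity, approximation algorithms, hardness of approximation

## 1. INTRODUCTION

### 1.1 Problem statement

Graphs are undirected and may have parallel edges. Let $\kappa_G(u,v)$ be the maximum number of internally disjoint $uv$-paths in $G$, where every edge $uv$ counts as a path. We study the following problem.

**Node-Connectivity Augmentation (Node-CA):**
*Instance:* A graph $G=(V,E)$ and integer requirements $r(u,v)\ge 0$ on pairs of distinct nodes.
*Objective:* Find a smallest multiset $F$ of new edges such that $\kappa_{G+F}(u,v)\ge r(u,v)$ for all pairs.

Throughout, $n=|V|$, the integer $k\ge2$ is an upper bound on the requirements, and $\mathrm{opt}$ is the optimal value.

[Nutov 2009] proved that Node-CA has no $2^{\log^{1-\eta}n}$-approximation for any fixed $\eta>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}(n)})$. He pointed out that his reduction has $k=\Theta(n)$, and asked what can be achieved for smaller $k$. On the algorithmic side, [Kortsarz and Nutov 2008] obtained ratio $O(k\ln n)$, and [Nutov 2012] obtained ratio $O(k\ln^2k)$. These results leave an exponential gap for fixed $k$, where the known lower bounds are of Set-Cover type. They also leave open whether the Label-Cover hardness persists for, say, $k=\sqrt n$.

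We use the following notation. A *cut* is an ordered pair $K=(A,B)$ of disjoint node sets. Its *sides* are $A(K)=A$ and $B(K)=B$, and its *separator* is $C(K)=V-(A\cup B)$. An edge *crosses* $K$ if it joins $A$ to $B$. The *value* $f(K)$ is $|C(K)|$ plus the number of crossing edges. We call $K$ a *$uv$-cut* if $u\in A$ and $v\in B$, and say that $K$ *separates* $\{u,v\}$ if it is a $uv$-cut or a $vu$-cut. By Menger's Theorem, $\kappa_G(u,v)$ is the minimum value of a $uv$-cut.

For cuts $K=(A,B)$ and $K'=(A',B')$, define the *reverse*, *meet* and *join* by
$$\bar K=(B,A),\qquad K\wedge K'=(A\cap A',B\cup B'),\qquad K\vee K'=(A\cup A',B\cap B').$$
Then $f(\bar K)=f(K)$, and it is well known (see [Frank and Jordán 1995]) that
$$f(K\wedge K')+f(K\vee K')\le f(K)+f(K').\tag{1}$$
So the minimum $uv$-cuts are closed under meet and join. Let $A_{uv}$ be the first side of their meet. Every minimum $uv$-cut $(A,B)$ has $A_{uv}\subseteq A$ and $A_{vu}\subseteq B$.

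A *demand* is a pair $e=\{u,v\}$ with $r(e)>0$. Its *deficiency* is $\max\{r(e)-\kappa_G(u,v),0\}$. A cut $K$ is *deficient for $e$* if it separates $e$ and $f(K)<r(e)$. It is *deficient* if this holds for some demand. For a function $g$ on $V$ let $g(X)=\sum_{v\in X}g(v)$. We write $\log$ for $\log_2$.

### 1.2 Our results

Our randomized algorithms run in polynomial time and always return a feasible solution. The guarantees bound its expected size.

**THEOREM 1.1.** *Let $0<\varepsilon\le 1/2$, possibly depending on $n$. On instances with $k\le n^{1-\varepsilon}$, Node-CA admits a randomized algorithm with approximation ratio $(1/\varepsilon)^{O(1/\varepsilon)}\cdot\ln k$. In particular, the ratio is $O(\ln k)$ for fixed $\varepsilon$.*

No assumption is made on the initial connectivity or on the pattern of the requirements. The theorem may be unexpected, because hardness results usually survive padding. Here padding makes the problem easy, whatever the additional nodes look like.

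An isolated node would make a good hub for new edges, since it lies in no minimum cut. In general, however, each node may lie in a minimum cut of each demand. We show that two hubs overcome this. Call $(x,y)$, where possibly $x=y$, *good* for $\{u,v\}$ if no minimum $uv$-cut has both $x$ and $y$ in its separator.

**THEOREM 1.2.** *Let $0<\delta\le1/2$, and let $Z\subseteq V$ satisfy $|Z|^{1-\delta}\ge 8k$. For every probability distribution on the pairs $\{u,v\}$ with $\kappa_G(u,v)\le k$, there are $x,y\in Z$ such that $(x,y)$ is good for the random pair with probability at least $\alpha$. Here $\alpha=\delta^{O(1/\delta)}$ depends only on $\delta$.*

This leads to ratio $O(\ln n)$ for fixed $\varepsilon$. To replace $n$ by $k$, we show that few demands matter.

**DEFINITION 1.1.** *Let $K,K'$ be cuts with $f(K')\le f(K)$. We say that $K'$ dominates $K$ by inclusion if $A(K')\subseteq A(K)$. For $W\subseteq V$, we say that $K'$ dominates $K$ on $W$ if $A(K')\cap W=A(K)\cap W$ and $B(K')\cap W=B(K)\cap W$. For either notion, a set $D$ of demands is representative if every cut that is deficient for a demand $e$ is dominated by a cut separating some $e'\in D$ with $r(e')=r(e)$.*

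**THEOREM 1.3.** *Let $\pi:V\to\mathbb R_+$ satisfy $\pi(A)\ge1$ for every deficient cut $(A,B)$.*

*(a) For domination by inclusion there is a representative set of at most $24k^4\pi(V)$ demands.*

*(b) If $\pi$ is the indicator function of a set $W$, then for domination on $W$ there is a representative set of at most $48k^5|W|$ demands.*

If an additive term is allowed, $k$ may be linear in $n$.

**THEOREM 1.4.** *Let $0<\varepsilon\le1$ be fixed. On instances with $n\ge(1+\varepsilon)k$, a randomized algorithm finds a Node-CA solution of expected size $O(\varepsilon^{-1}\ln k)\cdot\mathrm{opt}+O(k/\varepsilon^2)$.*

Finally, the dependence on $k$ in Theorem 1.1 is optimal, and the dependence on $\varepsilon$ is close to optimal.

**THEOREM 1.5.** *(i) For every sufficiently large fixed $k$, it is NP-hard to approximate Node-CA within $\frac15\ln k$.*

*(ii) Fix $0<\gamma<1$ and $0<\eta<1-\gamma$. Node-CA with $r(u,v)\in\{0,k\}$ and $k\le n/2^{\log^\gamma n}$ has no $2^{\log^{1-\gamma-\eta}n}$-approximation, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}(n)})$.*

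Part (i) is a bounded-degree version of the Set-Cover hardness of [Nutov 2006], included for completeness. Part (ii) needs a new construction. Both parts apply to randomized algorithms under the randomized versions of the assumptions.

For the instances in part (ii), Theorem 1.1 with $\varepsilon=\log^{\gamma-1}n$ gives ratio $2^{O(\log^{1-\gamma}n\cdot\log\log n)}$. So the approximation threshold in this range is $2^{\log^{1-\gamma\pm o(1)}n}$. It interpolates between the hardness of [Nutov 2009] at $\gamma=0$ and the logarithmic regime at $\gamma=1$.

Theorems 1.2 and 1.3 are proved in Sections 2 and 3, Theorems 1.1 and 1.4 in Section 4, and Theorem 1.5 in Section 5. Section 6 lists open problems.

### 1.3 Related work

*Other augmentation problems.* The edge-connectivity version is in P [Frank 1992]. The element-connectivity version admits ratio $7/4$ [Nutov 2009], later improved to $3/2$ [Nutov 2020]. For rooted Node-CA, [Nutov 2012] gives ratio $O(\ln^2k)$. Raising the global node-connectivity by one is in P [Végh 2011].

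*Prescribed candidate edges.* With general edge costs, [Chuzhoy and Khanna 2012] give ratio $O(k^3\ln n)$. That problem is hard within a fixed power of $k$ for all large $k$ [Chakraborty et al. 2008], so it behaves differently from Node-CA. Recent work treats uniform requirements [Belgi and Nutov 2026; Korhonen and Thorup 2026], and augmentation by one of selected pairs in a $k$-connected graph [Long et al. 2026]. For uniform requirements, [Cheriyan and Végh 2014] also benefit from $n$ being large compared with $k$.

*Borrowed ideas.* Joining a transversal of the deficient cuts to hub nodes is the approach of [Kortsarz and Nutov 2008] and [Nutov 2012]. Section 2 uses a random-order argument in the style of [Calinescu et al. 2005]. Section 3 uses the random marking of [Chuzhoy and Khanna 2012], and laminar witness families as in [Williamson et al. 1995]. The grid in Section 5 is inspired by the Ruzsa–Szemerédi graphs of [Fischer et al. 2002].

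## 2. PROOF OF THEOREM 1.2

Subdivide every edge once. This preserves the connectivity of the original pairs. A minimum $uv$-cut becomes a minimum $uv$-cut crossed by no edge, once the nodes subdividing its crossing edges are added to the separator. We work in the subdivided graph and still write $V$ for its node set.

For a pair $e=\{u,v\}$, taken in a fixed order, call a minimum $uv$-cut *tight* if no edge crosses it. Tight cuts are closed under meet and join. It suffices to prove the theorem with "good" meaning that no tight cut has both $x$ and $y$ in its separator.

Fix $\kappa(u,v)$ internally disjoint $uv$-paths, and let $P_e$ be the union of their interiors. The separator of a tight cut consists of exactly one interior node of each path. The nodes before it lie in the first side, and the nodes after it lie in the second. Hence, on each path, the separator node of a join is the later of the two separator nodes, and that of a meet is the earlier.

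For $Y\subseteq V$, let $s_e(Y)$ be the number of components of the subgraph of $P_e$ induced by $Y$. Let $s(Y)$ be its expectation over the random pair $e$. Among the sets that meet $Z$, choose $X$ to minimize
$$s(X)/|X\cap Z|^{1-\delta}.$$
Put $s=s(X)$ and $M=|X\cap Z|$, and let $\mu(Y)=|Y\cap X\cap Z|/M$. Since $s(V)\le k\le|Z|^{1-\delta}/8$, we have
$$s\le M/8.\tag{2}$$

The choice of $X$ makes it expensive to break $X$ into small parts.

**LEMMA 2.1.** *Suppose that $s>0$. Let $\{X_j\}$ be a partition of $X$, and let $S$ be a node set containing an end of every edge that joins two different parts. Then $\sum_j\mu(X_j)^{1-\delta}\le1+2|S|/s$.*

PROOF. For every $e$, the difference $\sum_js_e(X_j)-s_e(X)$ is the number of edges of $P_e$ between different parts. This is at most $2|S|$, since $P_e$ has maximum degree at most two. Thus $\sum_js(X_j)\le s+2|S|$. By the choice of $X$, we have $s(X_j)\ge s\cdot\mu(X_j)^{1-\delta}$ for every $j$. $\square$

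Choose an integer $h\ge1$ such that
$$2^{-h}+\sum_{i\ge h}(4i+13)2^{-i\delta}\le\tfrac14.\tag{3}$$
Since $4i+13=O(1/\delta)\cdot2^{i\delta/2}$, the left side is $O(\delta^{-2})\cdot2^{-h\delta/2}$. So we can take $h=O(\delta^{-1}\log(1/\delta))$.

Call $y\in X\cap Z$ *light* for $e$ if $(x,y)$ is good for $e$ for fewer than $2^{-h}M$ nodes $x\in X\cap Z$.

**LEMMA 2.2.** *If $s_e(X)\le2s$, then at most $M/2$ nodes are light for $e$.*

PROOF. Suppose that more than $M/2$ nodes are light. At most $s_e(X)\le 2s$ paths of $P_e$ meet $X$.

Each light node $y$ lies in the separator of a tight cut, since otherwise every $(x,y)$ would be good. In particular $s_e(X)\ge1$, so $s>0$. Let $K_y$ be the meet of all tight cuts with $y$ in the separator. Then $y\in C(K_y)$, and $(x,y)$ is good for every $x\in A(K_y)$. Hence $\mu(A(K_y))<2^{-h}$.

We construct tight cuts $K^h,K^{h+1},\dots$ with increasing first sides $A^i=A(K^i)$, such that
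$$\mu(A(K_y)-A^i)\le2^{-i}\quad\text{for every light }y.\tag{4}$$
Let $K^h$ be any one of the cuts $K_y$. To obtain $K^{i+1}$, start with $K^i$. As long as joining some $K_y$ increases the $\mu$-measure of the first side by more than $2^{-i-1}$, perform this join. The process stops after $t<2^{i+1}$ joins, and (4) then holds for $i+1$.

We claim that
$$\mu(A^{i+1}-A^i)\le(4i+13)2^{-i\delta}.\tag{5}$$
Assume $t\ge1$, and perform the same $t$ joins in a uniformly random order. This gives tight cuts $K^i=L_0,L_1,\dots,L_t=K^{i+1}$. On a given path, the separator node changes at step $j$ only if the $j$-th cut has a strictly later separator node than all the previous ones. This has probability at most $1/j$. So the expected number of nodes of the path that appear in these separators is at most $1+\sum_{j\le t}1/j\le i+3$. Fix an order for which $S=X\cap\bigcup_{j=0}^tC(L_j)$ satisfies $|S|\le2s(i+3)$.

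Partition $X$ into $X\cap A(L_0)$, the sets $X_j=X\cap(A(L_j)-A(L_{j-1}))$ for $1\le j\le t$, and $X-A(L_t)$. An edge between different parts has exactly one end in some $A(L_j)$. Its other end is in $C(L_j)$, and hence in $S$. By (4), $\mu(X_j)\le2^{-i}$. Lemma 2.1 now gives
$$2^{i\delta}\sum_{j=1}^t\mu(X_j)\le\sum_{j=1}^t\mu(X_j)^{1-\delta}\le1+4(i+3),$$
which proves (5).

Let $K^*$ be the join of all the cuts $K_y$. When $2^{-i}M<1$, (4) gives $\mu(A(K^*)-A^i)=0$. So (3) and (5) imply $\mu(A(K^*))\le1/4$.

On the other hand, every light node lies in $A(K^*)\cup C(K^*)$, and $|C(K^*)\cap X|\le2s\le M/4$ by (2). Therefore $\mu(A(K^*))>1/2-1/4$, a contradiction. $\square$

By Markov's inequality, $s_e(X)\le2s$ with probability at least $1/2$. Choose $x,y\in X\cap Z$ uniformly and independently. By Lemma 2.2, $(x,y)$ is good for $e$ with probability at least $\alpha=2^{-h}/4$. Some fixed choice of $x,y$ does at least as well. This proves Theorem 1.2.

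**COROLLARY 2.3.** *Under the assumptions of Theorem 1.2, one can compute in polynomial time a distribution on $Z\times Z$ such that, for each pair $\{u,v\}$ with $\kappa_G(u,v)\le k$, a random $(x,y)$ is good with probability at least $\alpha$.*

PROOF. The distribution exists by the minimax theorem, and it is a solution of a linear program of polynomial size. The coefficients are found by max-flow computations: $(x,y)$ is not good exactly when $x,y\notin\{u,v\}$ and deleting $\{x,y\}$ lowers $\kappa(u,v)$ by $|\{x,y\}|$. $\square$

## 3. PROOF OF THEOREM 1.3

Both notions of domination are reflexive and transitive, and most of the proof is common to them. We treat each requirement value $\rho\le k$ separately and take the union of the resulting sets.

Let $D$ be an inclusion-minimal set of demands of requirement $\rho$ such that every cut deficient for a demand of requirement $\rho$ is dominated by a cut separating a member of $D$. By minimality and transitivity, each $e\in D$ has a *witness* $K_e$. This is a cut that separates $e$, has $f(K_e)<\rho$, and satisfies:

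> (W) No cut that dominates $K_e$ separates a member of $D-\{e\}$.

In particular, $K_e$ itself separates no other member of $D$.

### 3.1 Reduction to chains

Mark each node independently with probability $1/k$. Keep $e\in D$ if both its ends are marked and no node of $C(K_e)$ is marked. This has probability at least $k^{-2}(1-1/k)^{k-1}\ge1/(4k^2)$. Fix a marking for which the set $D'$ of kept demands has size at least $|D|/(4k^2)$. We may assume that $D'\neq\emptyset$.

For $e\in D'$, let $\mathcal K_e$ be the family of cuts that have no marked node in the separator, separate $e$, and separate no other member of $D'$. This family contains $K_e$ and is closed under reversal. For a cut in $\mathcal K_e$, every other member of $D'$ lies inside one side.

**CLAIM 3.1.** *Let $K\in\mathcal K_e$ and $K'\in\mathcal K_{e'}$, where $e\subseteq A(K')$ and $e'\subseteq B(K)$. Then $K\wedge K'\in\mathcal K_e$ and $K\vee K'\in\mathcal K_{e'}$. If $K'$ has minimum value in $\mathcal K_{e'}$, then $f(K\wedge K')\le f(K)$.*

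PROOF. The new separators lie in $C(K)\cup C(K')$, so they contain no marked node. The meet separates $e$ and has $e'$ in its second side. The join separates $e'$ and has $e$ in its first side. Any other member of $D'$ is separated by neither $K$ nor $K'$, and hence by neither new cut. The last assertion follows from (1). $\square$

Fix a marked node $z$. Choose $S_e=(A_e,B_e)\in\mathcal K_e$ of minimum value with $z\in B_e$, and subject to this with $|A_e|$ minimum. The condition on $z$ can always be met by reversing, so $S_e$ has minimum value in all of $\mathcal K_e$. In particular, $S_e$ is deficient.

**CLAIM 3.2.** *The sets $A_e$, $e\in D'$, are distinct and form a laminar family. If $A_e\subset A_{e'}$, then $e\subseteq A_{e'}$ and $e'\subseteq B_e$.*

PROOF. Up to symmetry there are three cases for $e\ne e'$. In each we apply Claim 3.1 to obtain a cut of minimum value in $\mathcal K_e$ with $z$ in its second side.

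- If $e\subseteq A_{e'}$ and $e'\subseteq B_e$, the cut is $S_e\wedge S_{e'}$. Minimality of $|A_e|$ gives $A_e\subseteq A_{e'}$. The inclusion is proper, as only one end of $e$ is in $A_e$.
- If $e\subseteq B_{e'}$ and $e'\subseteq B_e$, the cut is $S_e\wedge\bar S_{e'}$. Thus $A_e\subseteq B_{e'}$, so $A_e$ and $A_{e'}$ are disjoint.
- If $e\subseteq A_{e'}$ and $e'\subseteq A_e$, the cut is $\bar S_e\wedge S_{e'}$. Thus $|A_e|\le|B_e\cap A_{e'}|<|A_{e'}|$. The opposite inequality holds by symmetry, so this case cannot occur. $\square$

**CLAIM 3.3.** *This laminar family can be partitioned into at most $3\pi(V)$ chains $A_1\subset\dots\subset A_L$, each with $\pi(A_L-A_1)<1$.*

PROOF. Every member has $\pi$-weight at least one, so the forest of the family has at most $\pi(V)$ leaves. Split the forest into at most $2\pi(V)$ upward paths, each starting at a leaf or a branching member and continuing through members with exactly one child.

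For such a path, let $Y$ be its top set minus its bottom set. The sets $Y$ of different paths are disjoint. Grouping the members $A$ of the path by $\lfloor\pi(A\cap Y)\rfloor$ splits it into at most $1+\pi(Y)$ chains as required. $\square$

### 3.2 The length of a chain

Fix one chain, with demands $e_1,\dots,e_L$, cuts $S_i=(A_i,B_i)$ and witnesses $K_i$. We show that $L\le2k$ in case (a) and $L\le4k^2$ in case (b). Since there are at most $k$ values of $\rho$, the whole representative set then has size at most $k\cdot4k^2\cdot3\pi(V)\cdot\max L$, which gives the theorem.

**CLAIM 3.4.** *For $l<i<j$, the demands $e_l$ and $e_j$ lie in opposite sides of $K_i$.*

PROOF. Otherwise one of $K_i,\bar K_i$, call it $K$, has both demands in its second side. Apply Claim 3.1 to $K$ and $S_j$, and then to $K\wedge S_j$ and $\bar S_l$. The cut $K\wedge S_j\wedge\bar S_l$ belongs to $\mathcal K_{e_i}$ and has value at most $f(K_i)<\rho$. So it is deficient. But its first side lies in $A_j-A_l$, which has $\pi$-weight less than one, a contradiction. $\square$

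*Case (a).* Suppose that $L>2k$. The values $f(S_i)$ lie in $\{0,\dots,k-1\}$, so $f(S_l)=f(S_i)=f(S_j)$ for some $l<i<j$. By Claim 3.4, one of $e_l,e_j$ lies in $A(K_i)$. Call it $e'$. Let $S=S_l$ if $e'=e_l$, and let $S=\bar S_j$ if $e'=e_j$. Then $e_i\subseteq B(S)$.

By Claim 3.1, $S\wedge K_i$ separates $e'$ and $S\vee K_i\in\mathcal K_{e_i}$. Hence $f(S\vee K_i)\ge f(S_i)=f(S)$, and (1) gives $f(S\wedge K_i)\le f(K_i)$. So $S\wedge K_i$ dominates $K_i$ by inclusion, contradicting (W).

*Case (b).* Assume $L\ge3$. Here (W) is preserved when a witness is reversed. By Claim 3.4 we may therefore assume, for $1<i<L$, that all earlier demands of the chain lie in $A(K_i)$ and all later ones in $B(K_i)$. Define
$$O_L=S_L\wedge\bar S_1,\qquad O_i=O_{i+1}\wedge K_i\quad(i=L-1,\dots,2).$$
By downward induction, $O_i$ separates $e_i$, and $A(O_i)$ contains $e_2,\dots,e_{i-1}$. Also $A(O_i)\subseteq A_L-A_1$, and this set is disjoint from $W$.

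Let $w_i=|W-B(O_i)|=|W\cap C(O_i)|$. Then $w_i\le w_{i+1}$, and $w_L\le f(O_L)\le2k$ by (1). There are two possibilities at each step.

- If $w_i<w_{i+1}$, we use the bound $f(O_i)\le f(O_{i+1})+k-1$, which follows from (1).
- If $w_i=w_{i+1}$, then $W\cap B(K_i)\subseteq B(O_{i+1})$. So $O_{i+1}\vee K_i$ agrees with $K_i$ on $W$. This cut separates $e_{i+1}$, so its value exceeds $f(K_i)$ by (W). Now (1) gives $f(O_i)<f(O_{i+1})$.

In both cases the nonnegative integer $f(O_i)+kw_i$ is smaller than $f(O_{i+1})+kw_{i+1}$. Hence $L-2\le2k+2k^2$, and so $L\le4k^2$. This proves Theorem 1.3.

## 4. PROOF OF THEOREMS 1.1 AND 1.4

We use the following result to finish a nearly feasible solution.

**THEOREM 4.1** [Nutov 2012]. *Node-CA admits a polynomial time $O(k\ln^2k)$-approximation algorithm.*

### 4.1 A sparse fractional transversal

Assume that some demand is unsatisfied. Consider the linear program
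$$\tau=\min\{g(V):\ g\ge0,\ \ g(A(K))\ge r(e)-f(K)\ \text{ for every demand $e$ and every cut $K$ separating }e\}.$$
The degree function of any feasible solution satisfies the constraints, so $\tau\le2\,\mathrm{opt}$. Also, $\tau$ is at least the largest deficiency.

Minimizing $f(K)+g(A(K))$ over the $uv$-cuts is a minimum cut problem. Use the standard network in which each node $w$ is split into $w^-$ and $w^+$, and add an arc of capacity $g(w)$ from each $w^+$ to the sink. So an optimal extreme point $g$ can be computed in polynomial time. Fix such a $g$, and let $T$ be its support.

**LEMMA 4.2.** $|T|\le48k^5\tau$.

PROOF. Apply Theorem 1.3(a) with $\pi=g$. The constraints of the representative set $D$, together with $g\ge0$, imply all the other constraints. Thus $|T|$ is at most the rank of the constraints of $D$ that hold with equality, restricted to the coordinates in $T$.

Fix a member of $D$ and an order $u,v$ of its ends. By (1), the $uv$-cuts whose constraints hold with equality are closed under meet and join. Their sets $A\cap T$ are therefore closed under intersection and union. The incidence vectors of such a family are spanned by those of a maximal chain in it. Along the chain, $g(A)=r(u,v)-f(A,B)$ is a strictly increasing integer in $[0,k]$. So the rank for this ordered pair is at most $k$, and $|T|\le2k|D|$. $\square$

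If a demand $\{u,v\}$ has deficiency at least $\Delta\ge1$ in a supergraph of $G$, then the sets $A_{uv},A_{vu}$ of that supergraph satisfy
$$g(A_{uv})\ge\Delta,\qquad g(A_{vu})\ge\Delta.\tag{6}$$
This holds because adding edges does not lower the value of any cut.

**LEMMA 4.3.** *Let $Z$ be a fixed set of at most $64k^2$ nodes. Let $F$ be a random edge set with all ends in $W=T\cup Z$, such that each demand is unsatisfied in $G+F$ with probability at most $2k^{-14}$. Then the algorithm of Theorem 4.1, applied to $G+F$, adds $O(\tau)$ edges in expectation.*

PROOF. By Lemma 4.2, $|W|=O(k^5\tau)$. The set $W$ meets the first side of every deficient cut. So Theorem 1.3(b) gives a representative set $D$ of size $O(k^{10}\tau)$, which does not depend on $F$.

An edge with both ends in $W$ crosses a cut exactly when it crosses any cut that dominates it on $W$. Hence an edge set on $W$ that satisfies $D$ satisfies all demands.

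Each member $\{u,v\}$ of $D$ left unsatisfied by $F$ can be satisfied with at most $k$ more edges on $T$. Indeed, by (6) we can repeatedly join a node of $T\cap A_{uv}$ to a node of $T\cap A_{vu}$, and each such edge raises $\kappa(u,v)$. So the expected optimum of the residual instance is at most $2k^{-13}|D|=O(\tau/k^3)$. $\square$

### 4.2 The Two Hubs Algorithm

Let $k\le n^{1-\varepsilon}$. Put $\delta=\varepsilon/2$, and let $\alpha$ be as in Theorem 1.2. If $n^\delta<8$ or $k<1/\alpha$, then $k\le(1/\varepsilon)^{O(1/\varepsilon)}$, and Theorem 4.1 already gives the claimed ratio. Otherwise $1/\alpha\le k$ and $n^{1-\delta}\ge8k$. Fix any set $Z$ of $\min\{n,64k^2\}$ nodes. Then $|Z|^{1-\delta}\ge8k$.

**The Two Hubs Algorithm**

Start with $F=\emptyset$.

*Phase 1:* Let $\Delta$ run in decreasing order over the powers $1,2,4,\dots$ that do not exceed the largest initial deficiency. For each $\Delta$, perform $\lceil(4\Delta+240\ln k)/\alpha\rceil$ rounds of the following steps.

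1. Draw $(x,y)$ from the distribution of Corollary 2.3 for the current graph $G+F$.
2. Independently draw $\lceil2\tau/\Delta\rceil$ nodes from the distribution $g/\tau$.
3. Add to $F$ an edge from each of these nodes to $x$ and to $y$, omitting loops.

*Phase 2:* Complete $F$ to a feasible solution using Theorem 4.1.

The running time is polynomial. Since $\Delta\le\tau$, a round adds at most $6\tau/\Delta$ edges. The number of edges added in Phase 1 is therefore
$$\sum_\Delta O\Big(\frac\tau\alpha\Big(1+\frac{\ln k}\Delta\Big)\Big)=O\Big(\frac{\tau\ln k}\alpha\Big).\tag{7}$$

**CLAIM 4.4.** *If a demand $\{u,v\}$ has deficiency at least $\Delta$ at the start of a round with parameter $\Delta$, then the round raises $\kappa(u,v)$ with probability at least $\alpha/2$.*

PROOF. By (6), the nodes drawn in step 2 miss $A_{uv}$ with probability at most $\exp(-2)$, and the same holds for $A_{vu}$. So with probability at least $\alpha/2$, the pair $(x,y)$ is good and the drawn nodes include some $a\in A_{uv}$ and some $b\in A_{vu}$.

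Suppose this happens, and let $(A,B)$ be any minimum $uv$-cut. Then $a\in A$, $b\in B$, and one of the hubs, say $x$, is in $A\cup B$. One of the new edges $xa,xb$ crosses the cut. $\square$

Suppose that a demand has deficiency less than $2\Delta$ when the rounds with parameter $\Delta$ begin. This is true for the first value of $\Delta$. By Claim 4.4, the probability that its deficiency is still at least $\Delta$ after these rounds is at most $\Pr[Y<\Delta]$, where $Y$ is binomial with mean at least $2\Delta+120\ln k$. By Chernoff's bound, this probability is at most $\exp(-\mathbb E[Y]/8)\le k^{-15}$.

There are at most $k$ values of $\Delta$. So each demand is unsatisfied after Phase 1 with probability at most $k^{-14}$. By Lemma 4.3, Phase 2 adds $O(\tau)$ edges in expectation. Together with (7) and $\tau\le2\,\mathrm{opt}$, this proves Theorem 1.1.

### 4.3 Requirements linear in $n$

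We now prove Theorem 1.4. Fix a set $Z$ of $\lceil(1+\varepsilon)k\rceil\le2k$ nodes. First add $\lceil1440k/\varepsilon^2\rceil$ edges whose ends are chosen uniformly and independently from $Z$, omitting loops.

For two disjoint subsets of $Z$, each of size at least $\varepsilon k/3$, the expected number of these edges between them is at least $40k$. By Chernoff's bound and a union bound, all such pairs of subsets are joined by at least $k$ edges, except with probability $3^{2k}\exp(-5k)\le16^{-k}$. In the exceptional event, the final completion by Theorem 4.1 costs $O(k\ln^2k)\cdot\mathrm{opt}$, which contributes only $O(\mathrm{opt})$ to the expectation. We condition on this event not occurring.

Call a side of a cut *small* if it has fewer than $\varepsilon k/3$ nodes of $Z$. From now on, every cut of value less than $k$ has one small side, and its other side has more than $2\varepsilon k/3$ nodes of $Z$.

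Next add $\lceil45\varepsilon^{-1}\tau\ln k\rceil$ independent random edges, each with one end drawn from $g/\tau$ and the other uniformly from $Z$, again omitting loops. Then complete the solution using Theorem 4.1.

For an ordered demand $(u,v)$, let $\Delta$ be the maximum of $0$ and of $r(u,v)-f(K)$ over the $uv$-cuts $K$ with small first side, in the current graph. Suppose that $\Delta>0$, and let $K,K'$ attain the maximum. Their meet has a small first side, so $f(K\vee K')\le f(K)<k$ by (1). The first side of the join has fewer than $2\varepsilon k/3$ nodes of $Z$, so it must be the small side. It follows that the maximizers are closed under meet and join.

The first side of the meet of all maximizers has $g$-weight at least $\Delta$. The second side of their join contains at least an $\varepsilon/3$ fraction of $Z$. An edge between these two sets crosses all maximizers. So the next random edge lowers $\Delta$ with probability at least $\varepsilon\Delta/(3\tau)$.

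Each edge thus multiplies the expectation of $\Delta$ by at most $1-\varepsilon/(3\tau)$. After all the random edges, this expectation is at most $k^{-14}$. A demand is satisfied if $\Delta=0$ for both of its orders, so Lemma 4.3 applies. This proves Theorem 1.4.

## 5. PROOF OF THEOREM 1.5

### 5.1 Fixed $k$

For every sufficiently large $b$, it is NP-hard to approximate minimum dominating set in graphs of maximum degree at most $b$ within $\ln b-O(\ln\ln b)$ [Chlebík and Chlebíková 2008]. Take $b=\lfloor\sqrt{k-2}\rfloor$, and let $H$ be such a graph.

Create a root $z$ and two nodes $p_x,q_x$ for each node $x$ of $H$. Let
$$C_x=\{p_y:1\le\mathrm{dist}_H(x,y)\le2\},\qquad A_x=\{p_x\}\cup\{q_y:\mathrm{dist}_H(x,y)\le1\}.$$
Join $p_x$ to $z$, to all of $C_x$, and to the other nodes of $A_x$. Set $r(p_x,z)=|C_x|+2\le k$.

The graph has $|C_x|+1$ internally disjoint $p_xz$-paths of length at most two. For a dominating set $Y$, the edges $q_yz$ with $y\in Y$ supply the missing path for every $x$.

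Conversely, the cut with first side $A_x$ and separator $C_x$ has value $|C_x|+1$. So every feasible $F$ has an end in each $A_x$, and the indices of its ends form a dominating set of size at most $2|F|$. This gives hardness $(\frac14-o(1))\ln k$ and proves (i).

### 5.2 The intermediate range

We reduce from the following problem.

**Avoiding Paths:**
*Instance:* A graph $G_0$ on a set $V_0$ of $n_0$ nodes, and at most $n_0$ triples $(u_e,v_e,C_e)$. The sets $C_e\subseteq V_0-\{u_e,v_e\}$ all have the same size.
*Objective:* Find a smallest edge set $F$ such that $(G_0+F)-C_e$ has a $u_ev_e$-path for every $e$.

The hard instances in [Nutov 2009, Theorem 1.5] have this form, by Claim 5.2 of that paper. Its reduction, which extends that of [Kortsarz et al. 2004], therefore shows the following. For any fixed $\eta'>0$, Avoiding Paths has no $2^{\log^{1-\eta'}n_0}$-approximation, even in quasi-polynomial time, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}(n)})$.

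We must add many nodes to such an instance without creating useful hubs. Choose $d=\Theta(\log n_0)$ and a set $\mathcal A\subseteq\{-1,1\}^d$ of $130n_0^2$ vectors such that $|\langle a,b\rangle|\le d/32$ for distinct $a,b\in\mathcal A$. By Hoeffding's inequality, each chosen vector excludes at most a $2\exp(-d/2048)$ fraction of the cube. So $\mathcal A$ can be built greedily in polynomial time. We also take $d$ large enough that $2^{d-1}\ge n_0+260n_0^3$.

For an integer $\ell\ge2$, let $Q$ be the graph on $\{1,\dots,\ell\}^d$ in which two nodes are adjacent if their difference is in $\pm\mathcal A$. For $a\in\mathcal A$, the nodes of $Q$ are partitioned into maximal paths $y,y+a,y+2a,\dots$, called *$a$-lines*. Their number is
$$\lambda=\ell^d-(\ell-1)^d\le d\ell^{d-1}.$$

**LEMMA 5.1.** *Let $H$ be a set of nodes of $Q$. For all but at most $32|H|^2$ vectors $a\in\mathcal A$, there is a set $C\supseteq H$ of $\lambda$ nodes that meets every path in $Q$ from the first node of an $a$-line to the last node of an $a$-line.*

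PROOF. Say that a vector $w\neq0$ *blocks* $a$ if $\langle w,a\rangle\ge\|w\|\|a\|/4$. If $w$ blocks $t$ members of $\mathcal A$, their sum has squared norm at least $t^2d/16$ and at most $td+t^2d/32$. Hence $t\le32$. So it suffices to consider a vector $a$ that is not blocked by any difference of two distinct nodes of $H$.

Let $U$ be the smallest set that contains $H$ and all first nodes of $a$-lines, and is closed under this rule: if $y\in U$ and $y-a\in Q$, then $y-a$ and all its neighbors belong to $U$. The set $U$ meets every $a$-line in a nonempty prefix. Let $C$ consist of the last nodes of these prefixes.

If $x\in U-C$, then $x+a\in U$, so all neighbors of $x$ are in $U$. Thus a path that starts at a first node and avoids $C$ stays in $U-C$. This set contains no last node of an $a$-line, so $C$ meets all the required paths.

Suppose that some $x\in H$ is not in $C$. Then $x+a\in U$. The rule does not apply to first nodes, and $x+a$ is not a first node. So $x+a$ is obtained from some $y\in H$ by zero or more applications of the rule. Consequently,
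$$y-x=a+\sum_i(a-b_i),\qquad b_i\in\pm\mathcal A\cup\{0\}.$$
Every nonzero term on the right has inner product at least $d/2$ with $a$, and has norm at most $2\sqrt d$. So $y-x\ne0$, and by the triangle inequality $y-x$ blocks $a$. This is a contradiction. $\square$

Construct $G$ from disjoint copies of $G_0$ and $Q$, and a set $R$ of new nodes $u_{ea},v_{ea}$, one pair for each triple $e$ and each $a\in\mathcal A$. Let $C_{ea}=C_e\cup(R-\{u_{ea},v_{ea}\})$.

- Join $u_{ea}$ to $u_e$, to the first nodes of the $a$-lines, and to all of $C_{ea}$.
- Join $v_{ea}$ to $v_e$, to the last nodes of the $a$-lines, and to all of $C_{ea}$.

Set $r(u_{ea},v_{ea})=k:=|C_{ea}|+\lambda+1$. All other requirements are zero.

**CLAIM 5.2.** *Every solution of the Avoiding Paths instance is a solution of $(G,r)$. Every solution $F$ of $(G,r)$ can be converted into a solution of the Avoiding Paths instance of size at most $|F|$.*

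PROOF. For the first assertion, use the paths of length two through $C_{ea}$, the $\lambda$ paths along the $a$-lines, and the path through $u_e$ and $v_e$ that avoids $C_e$.

For the second assertion, if $|F|\ge n_0$, return the edges $u_ev_e$. Otherwise let $H$ be the set of ends of $F$ in $Q$, so $|H|<2n_0$. Fewer than $128n_0^2$ vectors $a$ are exceptional in Lemma 5.1. For fewer than $2n_0$ vectors $a$, the set $F$ has an end at some $u_{ea}$ or $v_{ea}$. Choose a vector $a$ of neither kind, and let $C$ be as in the lemma.

For each $e$, the nodes $u_{ea}$ and $v_{ea}$ are nonadjacent in $G+F$. So some path between them avoids the $k-1$ nodes of $C_{ea}\cup C$. No edge of $F$ has an end in $Q-C$. Hence the interior of this path lies entirely in $Q-C$ or entirely in $V_0-C_e$. The first option is excluded by Lemma 5.1. In the second, the interior is a $u_ev_e$-path. So the edges of $F$ with both ends in $V_0$ solve the Avoiding Paths instance. $\square$

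It remains to choose $\ell$. Since $|V_0|+|R|\le2^{d-1}$, we have
$$\ell^d\le n\le2\ell^d,\qquad k\le(d+1)\ell^{d-1}.$$
Take $\ell=2^t$ with $t=\lceil(4d^\gamma)^{1/(1-\gamma)}\rceil$. Then $t\ge4(dt)^\gamma\ge2\log^\gamma n$. For large $n_0$,
$$\log(n/k)\ge t-\log(d+1)\ge t/2\ge\log^\gamma n,$$
so the instance is in the required range.

Moreover, $\log n=\Theta(\log^{1/(1-\gamma)}n_0)$, so the construction takes quasi-polynomial time. By Claim 5.2, ratio $2^{\log^{1-\gamma-\eta}n}$ for Node-CA would give ratio $2^{O(\log^{1-\eta/(1-\gamma)}n_0)}$ for Avoiding Paths in quasi-polynomial time. This proves (ii).

## 6. OPEN PROBLEMS

Can the factor $(1/\varepsilon)^{O(1/\varepsilon)}$ in Theorem 1.1 be reduced to $2^{O(1/\varepsilon)}$? This would give ratio $n^{o(1)}$ whenever $k=o(n)$.

[Nutov 2009] also asked whether some ratio $O(n^{1-c})$, with fixed $c>0$, is achievable for all $k$. Our theorems do not settle this for $k$ close to $n$.

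Finally, it would be interesting to obtain deterministic versions of Theorems 1.1 and 1.4, and versions in which the augmented graph must be simple.
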